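\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{model}{Model}
\newtheorem{question}{Question}
\newcommand{\smallpar}[1]{\textbf{#1}\quad}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pdeg}{\operatorname{pdeg}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\Pl}{\mathsf{Plant}}
\newcommand{\SSBM}{\mathsf{SSBM}}
\newcommand{\Maj}{\mathsf{Maj}}
\newcommand{\Mat}{\mathsf{Matrix}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{On the Limits of Spectral Algorithms for Semirandom Block Models:\\ One Adversary Against Every Low-Degree Matrix}
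\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral bisection splits a graph according to the signs of an eigenvector of an associated matrix. In the stochastic block model with logarithmic degrees, it recovers the communities exactly down to the information-theoretic threshold. So does semidefinite programming (SDP), which also withstands a monotone adversary who adds edges inside the communities. For spectral bisection, robustness depends on the matrix: Bhaskara et al.\ found semirandom models in which the unnormalized Laplacian succeeds and the normalized one fails. This leaves open whether some better matrix is as robust as SDP.

We construct a single adversary, which only inserts edges, that defeats every matrix whose entries are polynomials of degree at most $D=n^{c/\log\log n}$ in the adjacency matrix. This class contains the usual graph matrices, and all matrices computed from neighborhoods of radius up to a small multiple of $\log n/(\log\log n)^2$. Unless the relative eigengap is below $1/D$ or the computation involves numbers of size $e^{\pm D}$, spectral bisection misclassifies $n^{\Omega(1)}$ vertices, even after local cleanup. This holds at every constant multiple of the recovery threshold.

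More generally, we determine the degree needed for the sign of a polynomial to recover the communities. It is $O(\log n)$ without an adversary. Against insertions that keep vertex degrees logarithmic, it is $n^{\Theta(1/\log\log n)}$, where the upper bound holds sufficiently far above the threshold. If crossing edges may also be deleted, it is $n^{\Omega(1)}$ at some polylogarithmic densities where SDP still succeeds. The proofs show that a monotone adversary can hide arbitrary shallow Boolean circuits in the graph.
\end{abstract}

\section{Introduction}

The symmetric stochastic block model is the standard test case for graph partitioning. In $\SSBM(n,p,q)$, a uniformly random vector $\sigma\in\{\pm1\}^n$ with $\sum_v\sigma[v]=0$ divides the vertices into two communities. Pairs with equal labels become \emph{internal edges} with probability $p$, and pairs with different labels become \emph{crossing edges} with probability $q<p$, all independently. An algorithm achieves \emph{exact recovery} if it outputs $\pm\sigma$ with high probability.

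In the \emph{critical regime} $p=a\log n/n$, $q=b\log n/n$, with constants $a>b>0$, the threshold for exact recovery is $\sqrt a-\sqrt b=\sqrt2$ \cite{ABH16,MNS16}. It is attained by semidefinite programming (SDP) \cite{HWX16}. It is also attained by Algorithm~\ref{alg}, run with the adjacency matrix \cite{AFWZ20} or with either Laplacian \cite{DLS21}.

\begin{algorithm}[h]
\caption{Spectral bisection with a rule $\Mat$}\label{alg}
\begin{algorithmic}[1]
\State Form the symmetric $n\times n$ matrix $M=\Mat(G)$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$.
\State Compute a unit eigenvector $u$ for $\lambda_2$.
\State Output $\sgn(u)$.
\end{algorithmic}
\end{algorithm}

Semirandom models \cite{BS95,FK01} are meant to tell such algorithms apart. A \emph{monotone adversary} inspects the sampled graph and then inserts internal edges or deletes crossing edges. SDP is unaffected by these changes \cite{FK01}, all the way to the threshold \cite[Theorem 2 and Remark 2]{HWX16}. Spectral algorithms are commonly said to be fragile, but the evidence consists of attacks on particular matrices.

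Bhaskara, Jha, Kapralov, Manoj, Mazzali and Wrzos-Kaminska \cite{BJK24} showed that such evidence can mislead. They gave a semirandom model in which the normalized Laplacian misclassifies a constant fraction of the vertices while the unnormalized Laplacian makes no error. They also proved that the unnormalized Laplacian tolerates arbitrary adaptive insertions once the degrees and the spectral gap are at least of order $\sqrt n+nq$, and they asked whether this requirement can be lowered. So an attack on one matrix says little about the next, and there are many candidates: regularized Laplacians, the Bethe Hessian, walk-counting matrices, and matrices that discount suspicious-looking edges.

\begin{question}
Is there a rule $\Mat$, of the kind used in spectral clustering, for which Algorithm~\ref{alg} matches the robustness of SDP in the critical regime?
\end{question}

The rule must be restricted somehow, since otherwise it could solve the SDP itself. We only ask that its entries be polynomials of moderately large degree in the adjacency matrix, and that the eigenvector be numerically meaningful.

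\smallpar{Main contributions.} Under these restrictions the answer is no.
\begin{itemize}
\item For all constants $a>b>0$, one insertion-only adversary defeats every rule of degree up to $n^{c/\log\log n}$. Changing the cut threshold does not help. Neither does any local cleanup of radius up to a small multiple of $\log n/(\log\log n)^2$.
\item The same adversary defeats every algorithm that thresholds polynomials of that degree, with no numerical assumptions. This is tight up to the constant $c$: sufficiently far above the threshold, degree $n^{C/\log\log n}$ suffices against all insertions that keep the vertex degrees logarithmic.
\item With deletions, the lower bound on the degree becomes $n^{\Omega(1)}$ in a range of polylogarithmic densities where SDP still recovers exactly.
\end{itemize}
All of the lower bounds are unconditional. To our knowledge, they are the first to separate SDP from a general class of spectral algorithms under a monotone adversary.

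\smallpar{Outline.} Section~\ref{sec:results} defines the model and states the theorems. Section~\ref{sec:sketch} explains the ideas and discusses earlier work. Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Models and main results}\label{sec:results}

Graphs are simple and have vertex set $[n]$, with $n$ even. We write $A$ for the adjacency matrix and $\|\cdot\|$ for the operator norm, and we set $\sgn(0)=1$. ``With high probability'' means with probability $1-o(1)$. A labeling \emph{makes at least $j$ errors} if it differs from each of $\sigma$ and $-\sigma$ in at least $j$ places.

\begin{model}[Semirandom block model \cite{FK01}]\label{model}
Nature draws $(G_0,\sigma)\sim\SSBM(n,p,q)$. A monotone adversary is a randomized map that turns $(G_0,\sigma)$ into a graph $G$ by inserting internal edges and deleting crossing edges. It is \emph{insertion-only} if it never deletes. The algorithm sees only $G$.
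\end{model}

\smallpar{Low-degree and local functions of a graph.} Throughout, let
\[
\Delta=\lceil 20(np+\log n)\rceil ,
\]
and let $\cG_\Delta$ be the set of graphs with maximum degree at most $\Delta$. The outputs of our adversaries lie in $\cG_\Delta$ with high probability, so the behavior of an algorithm on other graphs is irrelevant.

\begin{definition}[Polynomial degree]
A real function $f$ of a graph has $\pdeg f\le D$ if, for each $j$, it agrees with some polynomial of degree at most $D$ in the entries of $A$ on all graphs in $\cG_\Delta$ with exactly $j$ edges. For a vector- or matrix-valued function, we require this of every entry.
\end{definition}

The coefficients are unrestricted. They may depend on $n$, $p$, $q$, the vertex names and the number of edges, and they need not be efficiently computable.

\begin{definition}[Locality]
The \emph{$r$-view} of $v$ consists of the neighbor lists of all vertices within distance $r$ of $v$. A rule $\Mat$ is \emph{$r$-local} if each entry $(v,w)$ is determined by the $r$-views of $v$ and $w$ and the number of edges. An \emph{$r$-local cleanup} maps a graph $G$ and a labeling $\tau$ to a new labeling $\Phi(G,\tau)$, whose entry at $v$ is determined by the $r$-view of $v$ and the values of $\tau$ within distance $r$ of $v$.
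\end{definition}

An $r$-local rule has $\pdeg\le8\Delta^{r+1}$ (Lemma~\ref{lem:views}). The adjacency matrix, the modularity matrix, and the unnormalized and normalized Laplacians are $0$-local. So are regularized Laplacians and the Bethe Hessian, when tuned by the average degree. Matrices that count self-avoiding or non-backtracking walks of length $j$ have $\pdeg\le j$. The usual example of a cleanup is $r$ rounds of majority voting among neighbors.

\subsection{Inconsistency of spectral bisection with any low-degree matrix}

\begin{definition}[Separated eigenvalue]
A symmetric matrix $M$ is \emph{$D$-separated} if $e^{-D}\le\|M\|\le e^D$ and $\min\{\lambda_2-\lambda_1,\lambda_3-\lambda_2\}\ge\|M\|/D$.
\end{definition}

\begin{theorem}\label{thm:spectral}
Fix $a>b>0$, and let $p=a\log n/n$ and $q=b\log n/n$. There are a constant $c>0$ and an insertion-only adversary, which adds at most $n^{1/6}$ edges and outputs a graph in $\cG_\Delta$ with high probability, such that the following holds for $D=\lceil n^{c/\log\log n}\rceil$.

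Let $\Mat$ be any rule with $\pdeg\Mat\le D$. With high probability, either $\Mat(G)$ is not $D$-separated, or each of its two unit eigenvectors $u$ for $\lambda_2$ satisfies:
\begin{enumerate}
\item[(i)] For every $t\in\mathbb R$, at least $n^{1/10}$ vertices $v$ have $\sigma[v]\,(u[v]-t)<e^{-D}$.
\item[(ii)] If $\min_v|u[v]|\ge e^{-D}$, then $\Phi(G,\sgn u)$ makes at least $n^{1/10}$ errors. Here $\Phi$ is any $r$-local cleanup, fixed in advance, with $8\Delta^{r+1}\le D$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:spectral} in Appendix~\ref{sec:main12}. The adversary is chosen before the algorithm, and the $o(1)$ is uniform, so randomized rules are covered too. Part (i) says that wherever the eigenvector is cut, many vertices are on the wrong side or within $e^{-D}$ of the cut. The condition $8\Delta^{r+1}\le D$ holds for all $r\le\frac c2\log n/(\log\log n)^2$. Replacing $M$ by $-M$ gives the same result for the second largest eigenvalue.

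The theorem does not cover a matrix with relative gap below $1/D$, or one whose answer is carried by entries smaller than $e^{-D}$. These exceptions are far from the usual situation, since $D$ exceeds every power of $\log n$. Without an adversary, the adjacency matrix has constant relative gaps, and above the threshold its eigenvector has correct signs with margin $\Omega(n^{-1/2})$ \cite{AFWZ20}. Nor does our adversary work by closing the gap. For example, sufficiently far above the threshold the unnormalized Laplacian of its output still has constant relative gaps (Lemma~\ref{lem:spectrum}).

\subsection{The degree of robust exact recovery}

For algorithms that threshold polynomials, there are no exceptions.

\begin{theorem}\label{thm:poly}
Take the adversary and the value $D$ of Theorem~\ref{thm:spectral}. Let $f$ map graphs to $\mathbb R^n$, with $\pdeg f\le D$. With high probability, for every $t\in\mathbb R$, the labeling $\sgn(f(G)-t\one)$ makes at least $n^{1/10}$ errors.
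\end{theorem}

For example, this covers $\sqrt D$ steps of power iteration with any matrix of degree $\sqrt D$, started from a vector independent of the graph. The matrix need not be symmetric or have any gap. Without an adversary, degree $O(\log n)$ suffices above the threshold: apply Lemma~\ref{lem:eigen} to $-A/\Delta$ and use the result of \cite{AFWZ20} just quoted.

The next theorem shows that $1/\log\log n$ is the right order for the exponent.

\begin{theorem}\label{thm:upper}
For every $\rho\in(0,1)$ there are constants $a_0$ and $C$ with the following property. Fix $a\ge a_0$, and let $p=a\log n/n$, $q=\rho p$ and $\Gamma\ge np$. There is a vector $f$ of polynomials in the entries of $A$, of degree at most $\Gamma^2n^{C/\log\log n}$, such that with high probability over $(G_0,\sigma)$,
\[
\sgn f(G)\in\{\sigma,-\sigma\}
\]
for every graph $G$ of maximum degree at most $\Gamma$ obtained from $G_0$ by inserting internal edges.
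\end{theorem}

We prove Theorem~\ref{thm:poly} in Appendix~\ref{sec:main12} and Theorem~\ref{thm:upper} in Appendix~\ref{sec:main3}. Taking $\Gamma=\Delta$, we find that for $a\ge a_0$ the least degree that withstands all insertions within $\cG_\Delta$ is $n^{\Theta(1/\log\log n)}$.

\subsection{Adversaries that delete crossing edges}

When $p/q$ is close to $1$, deletions make the lower bound polynomial in $n$.

\begin{theorem}\label{thm:delete}
Fix $\eta\in(0,1)$. Suppose that $\log n\le np\le n^{1/200}$ and $0<\frac{p-q}{p+q}\le(np)^{-\eta}$. There is a monotone adversary, which changes at most $n^{1/6}$ edges and outputs a graph in $\cG_\Delta$ with high probability, for which the conclusions of Theorems~\ref{thm:spectral} and~\ref{thm:poly} hold with $D=\lceil n^{\eta/1000}\rceil$.
\end{theorem}

We prove Theorem~\ref{thm:delete} in Appendix~\ref{sec:main4}. As an example, take $np=\log^3n$ and $\frac{p-q}{p+q}=(\log n)^{-1/2}$. Then $n(p-q)\gg\sqrt{np\log n}$, so SDP recovers exactly against every monotone adversary \cite{FK01}, while polynomials need degree $n^{\Omega(1)}$. All our results are asymptotic, and we have not optimized the constants.

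\subsection{Open problems}

Can a low-degree matrix with a much smaller relative gap, say $1/n^2$, be robust? Our method cannot decide this, because it replaces the eigenvector by a polynomial. It would also be interesting to raise the number of errors to $n^{1-o(1)}$, and to extend Theorem~\ref{thm:upper} down to the threshold. Finally, we do not know whether an adversary that creates vertices of large degree can force polynomial degree $n^{\Omega(1)}$ in the critical regime.

\section{Analysis sketch}\label{sec:sketch}

An adversary that does not know the matrix cannot aim at its eigenvector. Instead, ours makes community recovery contain a computation that polynomials cannot perform.

We build a family of labeled graphs $(G_x,\sigma_x)$, indexed by a bit string $x$, with three properties. Each edge depends on $O(1)$ bits of $x$. The labels of certain vertices are parities of $k$ bits of $x$. For each $x$, the graph is distributed essentially as a monotone modification of a block model. A polynomial of degree $D$ in the edges is then a polynomial of degree $O(D)$ in $x$. By a theorem of Aspnes, Beigel, Furst and Rudich \cite{ABFR94}, its sign has correlation $O(D/\sqrt k)$ with parity.

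\smallpar{Trees as circuits.} The graph $G_x$ consists of a block model together with some trees of depth $\Theta(\log n/\log\log n)$. The trees do not depend on $x$, except that each leaf is identified with a vertex of one community or the other, according to a few bits of $x$. The label of an inner tree vertex is a function of $x$. Since most children of a vertex must share its label, we can view the vertex as a majority gate.

\smallpar{Computing with lopsided majorities.} When $a/b$ is large, these gates are heavily constrained: on every input, nearly all children must agree. So we allow only gates with $m$ inputs of which at most one ever dissents, for a large constant $m$. Such a gate cannot even compute the AND of two independent bits. Nevertheless, when the leaves may depend on $2m$ bits, these gates simulate all circuits with a constant-factor loss in depth (Lemma~\ref{lem:consensus}). This gives $k=n^{\Omega(1/\log\log n)}$.

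\smallpar{Doing without deletions.} The number of crossing edges at a gate depends on whether one of its inputs dissents, and hence on $x$. An insertion-only adversary cannot adjust this number. We therefore place two kinds of \emph{relay} vertices below each gate. One kind has the correct crossing degree when no input dissents, and the other when one does. On every $x$, one kind looks as nature would have produced it, and these relays serve as the original neighbors of the gate.

Relays of the other kind have a slightly unusual crossing degree. At logarithmic density, many such vertices occur elsewhere in the graph. They have the same label as the gate, so the adversary may attach them by inserted edges.

\smallpar{From eigenvectors to polynomials, and back.} If $M$ is separated, then $uu^\top$ is extremely close to a positive multiple of a fixed polynomial in the entries of $M$. A cleanup is a function of a few signs, and it can be absorbed into one polynomial. For the upper bound, we alternate a lazy random walk with a constant-degree rounding step. Each round multiplies the degree by a constant and divides the number of errors by about $\sqrt{\log n}$, so $O(\log n/\log\log n)$ rounds suffice.

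\subsection{Related work}

\smallpar{Semirandom models and spectral algorithms.} Our question comes from \cite{BJK24}. Their positive result at logarithmic degree concerns changes made before the graph is sampled, whereas our adversary is adaptive. Boppana's algorithm \cite{Bop87} withstands monotone adversaries \cite{SL17}, but it finds its matrix by solving a convex program. Spectral methods that resist other perturbations appear in \cite{SM19,ABRS20,CPRT22}, and \cite{LMS26} studies spectral ranking in a semirandom model.

Moitra, Perry and Wein \cite{MPW16} showed that a monotone adversary shifts the information-theoretic threshold for partial recovery. They also showed that on broadcast trees such an adversary breaks the majority vote of the leaves, while recursive majority survives. This is a precursor of our result for one linear statistic. In our setting the information-theoretic threshold does not move.

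\smallpar{Circuits in broadcast trees.} The closest technique is due to Moitra, Mossel and Sandon \cite{MMS20}, who introduced reductions from circuit evaluation to inference on broadcast trees. For two labels they proved worst-case $\mathsf{NC}^1$-hardness of computing the posterior. Their average-case hardness uses a $16$-label channel below the Kesten--Stigum bound. Low-degree lower bounds below that bound appear in \cite{KM22}. We work with two labels far above the bound, where all the hardness must come from the adversary.

Our other borrowed tools are as follows. One step of Lemma~\ref{lem:consensus} adapts the induction of Baker and Pixley for near-unanimity operations \cite{BP75}. Our treatment of cleanup follows Beigel, Reingold and Spielman \cite{BRS95}, using Newman's polynomials \cite{New64}.

\smallpar{Low-degree polynomials.} Polynomials are widely used as a proxy for efficient estimators \cite{SW22,Wei25}. For a class of planted testing problems, low-degree spectral methods are as powerful as sum-of-squares relaxations \cite{HKP17}. Our theorems show that the analogous statement fails for semirandom exact recovery, already for the basic SDP. Other problems on which algorithms outperform low-degree predictions are given in \cite{HW21,BHJK25,JV26,Mao26}. Those works concern hypothesis testing and bound the moments of polynomials. We bound the success probability of their signs.

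\appendix
\section{Deferred proofs}\label{sec:proofs}

\smallpar{Notation in the proofs.} Let $\alpha=np/2$ and $\beta=nq/2$. We assume throughout that $n$ is large and that $1\le np\le n^{1/200}$. Distances between distributions are in total variation. Boolean functions take values in $\{\pm1\}$. We set
\begin{equation}\label{eq:NR}
N=6\lceil n^{1/10}\rceil,\qquad R=\left\lfloor\frac{\log n}{40\log(4np)}\right\rfloor .
\end{equation}

\subsection{Polynomials, parity and eigenvectors}

\begin{lemma}\label{lem:views}
The indicator that $v$ has a given $r$-view has $\pdeg\le4\Delta^{r+1}$. Consequently, an $r$-local rule has $\pdeg\le8\Delta^{r+1}$.
\end{lemma}
\begin{proof}
On $\cG_\Delta$, the indicator that a vertex $y$ has neighbor set $S$, where $|S|\le\Delta$, equals
\[
\prod_{w\in S}A[y,w]\ \prod_{j=1}^{\Delta}\Big(1-\frac1j\sum_{w\notin S}A[y,w]\Big).
\]
This has degree at most $2\Delta$. The indicator of a view is a product of at most $1+\Delta+\dots+\Delta^r\le2\Delta^r$ such expressions. For a fixed number of edges, an entry of an $r$-local rule is a linear combination of products of two view indicators.
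\end{proof}

\begin{lemma}\label{lem:parity}
Let $\psi_1,\dots,\psi_{N'}$ be the parities of pairwise disjoint sets of at least $k$ coordinates of a uniformly random sign vector $x$. Let $f_1,\dots,f_{N'}$ be polynomials in $x$ of degree at most $D'$, and put $Y_i=\psi_i\sgn f_i$. With probability at least $1-9/N'-9(2D'+1)/\sqrt k$, each of the values $\pm1$ is taken by at least $N'/3$ of the $Y_i$.
\end{lemma}
\begin{proof}
We first recall the argument of \cite{ABFR94}. Let $f$ be a polynomial of degree at most $j$ with no zeros on $\{\pm1\}^k$, let $\chi$ be the parity of all $k$ bits, and let $Z=\{f\chi<0\}$. If $|Z|<\sum_{i<(k-j)/2}\binom ki$, then some nonzero multilinear polynomial $w$ of degree less than $(k-j)/2$ vanishes on $Z$. This gives $\E[w^2f\chi]>0$, which is impossible because $w^2f$ has degree less than $k$. Since $2^{-k}\binom ki\le k^{-1/2}$ for all $i$, we get $2^{-k}|Z|\ge\frac12-\frac{j+1}{2\sqrt k}$. Applying this to $f$ and $-f$ gives
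\[
|\E[\chi\sgn f]|\le(j+1)/\sqrt k .
\]

Adding a tiny positive constant to each $f_i$ removes its zeros and preserves its signs. Then $Y_iY_l=\psi_i\psi_l\sgn(f_if_l)$. For $i\ne l$, condition on all coordinates except $k$ of those in $\psi_i$. The bound above gives $|\E Y_iY_l|\le(2D'+1)/\sqrt k$. So the average $\bar Y$ of the $Y_i$ satisfies $\E\bar Y^2\le1/N'+(2D'+1)/\sqrt k$. Markov's inequality now bounds the probability that $|\bar Y|>1/3$.
\end{proof}

\begin{lemma}\label{lem:eigen}
Let $M$ be symmetric with $\|M\|\le1$ and $\min\{\lambda_2-\lambda_1,\lambda_3-\lambda_2\}\ge\gamma>0$. Let $u$ be a unit eigenvector for $\lambda_2$. For an integer $T\ge1$, put $B=(2I-M)^T$ (the $T$-th power) and $P=B\,(\tr(B)I-B)^2$. Then $P$ is positive definite and
\[
\|P/\tr P-uu^\top\|\le n^3e^{-\gamma T/3}.
\]
\end{lemma}
\begin{proof}
The eigenvalues of $B$ are $b_i=(2-\lambda_i)^T>0$. Both $b_2/b_1$ and $b_3/b_2$ are at most $\zeta=e^{-\gamma T/3}$. The corresponding eigenvalues of $P$ are $\omega_i=b_i(\sum_{l\ne i}b_l)^2>0$. We have
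\[
\omega_2\ge b_2b_1^2,\qquad \omega_1\le n^2b_1b_2^2,\qquad \omega_i\le n^2b_3b_1^2\quad(i\ge3).
\]
Hence $\sum_{i\ne2}\omega_i\le n^3\zeta\,\omega_2$, which gives the bound.
\end{proof}

\subsection{A sufficient condition for failure}

\begin{definition}[Planting]\label{def:plant}
Let $\phi_1,\dots,\phi_N$ be Boolean functions on a cube $X$ of sign vectors. An adversary \emph{plants} them if there are a constant $\ell$, a random family $(G_x,\sigma_x)_{x\in X}$, and $2N$ distinct random vertices $v_i,w_i$, with the following properties.
\begin{enumerate}
\item[(P1)] For an independent uniform $x\in X$, the law of $(G_x,\sigma_x)$ is within $o(1)$ of the law of $(G,\sigma)$ in Model~\ref{model}.
\item[(P2)] With high probability, all the graphs $G_x$ lie in $\cG_\Delta$ and have the same number of edges, each entry of their adjacency matrix depends on at most $\ell$ coordinates of $x$, and $\sigma_x[v_i]=-\sigma_x[w_i]=\phi_i(x)$ for all $i$ and $x$.
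\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:failure}
Suppose that an adversary plants the parities $\chi_1,\dots,\chi_N$ of $N$ disjoint sets of $k$ coordinates. Let $D$ be an integer with $\log n\le D\le\min\{k^{1/15},n^{1/20}\}$. Then the conclusions of Theorems~\ref{thm:spectral} and~\ref{thm:poly} hold for this adversary and this $D$.
\end{lemma}
\begin{proof}
By (P1), it suffices to prove the conclusions for $(G_x,\sigma_x)$. Condition on a family satisfying (P2), so that only $x$ is random. A function with $\pdeg\le D'$, evaluated at $G_x$, is now a polynomial of degree at most $\ell D'$ in $x$.

We will apply Lemma~\ref{lem:parity} $O(D)$ times, always with degree $O(D^6)$ and $N'\ge N/2$. The total failure probability is $O(D/N+D^7/\sqrt k)=o(1)$.

\smallpar{Polynomials.} Apply Lemma~\ref{lem:parity} to $f_i=f[v_i]-f[w_i]$ and $\psi_i=\chi_i$. Fix any $t\in\mathbb R$ and $s\in\{\pm1\}$. If $\sgn(f-t\one)$ agrees with $s\sigma_x$ at both $v_i$ and $w_i$, then $s\chi_if_i>0$, so $Y_i=s$. At least $N/3$ indices have $Y_i=-s$, and each of them contributes an error. This proves the conclusion of Theorem~\ref{thm:poly}.

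\smallpar{Eigenvectors.} If $\Mat(G_x)$ is $D$-separated, then for some integer $j\in[-D,D]$ the matrix $M=e^{-j}\Mat(G_x)$ has norm at most $1$ and both gaps at least $1/(3D)$. We treat each of the $2D+1$ values of $j$ separately. Define $P$ from $M$ as in Lemma~\ref{lem:eigen}, with $T=54D^2$. Then $\pdeg P=O(D^3)$. Since $D\ge\log n$, whenever $M$ has the stated norm and gaps we have
\begin{equation}\label{eq:P}
\|P/\tr P-uu^\top\|\le n^3e^{-6D}\le e^{-3D}.
\end{equation}

Let $\xi_i$ be the vector with entries $1$ at $v_i$, $-1$ at $w_i$, and $0$ elsewhere. For $i\le N/2$, apply Lemma~\ref{lem:parity} to $f_i=\xi_{2i-1}^\top P\xi_{2i}$ and $\psi_i=\chi_{2i-1}\chi_{2i}$. Suppose that all four vertices involved in $f_i$ satisfy $\sigma_x[v](u[v]-t)\ge e^{-D}$. Then $\psi_i\langle\xi_{2i-1},u\rangle\langle\xi_{2i},u\rangle\ge4e^{-2D}$. By \eqref{eq:P},
\[
\psi_if_i/\tr P\ge4e^{-2D}-2e^{-3D}>0,
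\]
so $Y_i=1$. At least $N/6$ indices have $Y_i=-1$, which proves (i).

\smallpar{Cleanup.} Suppose that \eqref{eq:P} holds and $\min_v|u[v]|\ge e^{-D}$. Put $z[y]=P[1,y]/\tr P$. Then $e^{-3D}\le|z[y]|\le1$ for all $y$, and $\sgn z=\pm\sgn u$. We treat the case $\sgn z=\sgn u$. The other case follows by applying the same argument to the cleanup $(G,\tau)\mapsto\Phi(G,-\tau)$.

Define the nonnegative polynomial
\[
W(s)=\prod_{l=0}^{3D}(s+e^{-l})^{2D}.
\]
For $s\in[e^{-3D},1]$, every ratio $|e^{-l}-s|/(e^{-l}+s)$ is at most $1$. For some $l$ we have $e^{-l}/s\in[1,e]$, and that ratio is less than $1/2$. Hence $W(-s)\le4^{-D}W(s)$.

Fix a vertex $v$ and a possible $r$-view of $v$, and let $U$ be its ball of radius $r$. Given this view, $\Phi(G,\tau)[v]$ is a function $\varphi$ of $\tau|_U$. Consider
\begin{equation}\label{eq:cleanup}
(\tr P)^{|U|\deg W}\sum_{\tau\in\{\pm1\}^U}\varphi(\tau)\prod_{y\in U}W(\tau[y]\,z[y]).
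\end{equation}
The terms with $\tau\ne\sgn z|_U$ have total absolute value at most $(1+4^{-D})^n-1<1$ times that of the remaining term. So \eqref{eq:cleanup} has sign $\varphi(\sgn z|_U)$. The prefactor clears all denominators. Since $|U|\le D$ and $\deg W=O(D^2)$, the expression has $\pdeg=O(D^6)$.

Multiply \eqref{eq:cleanup} by the indicator of the view, and sum over all views. By Lemma~\ref{lem:views}, we obtain a function $F_v$ with $\pdeg F_v=O(D^6)$ whose sign is $\Phi(G,\sgn z)[v]$ under our assumptions. Lemma~\ref{lem:parity}, applied to $f_i=F_{v_i}$ and $\psi_i=\chi_i$, shows that the output differs from each of $\pm\sigma_x$ in at least $N/3$ places. This proves (ii).
\end{proof}

\subsection{Planting forests in the block model}

A \emph{labeled forest} $F$ is a finite forest in which every vertex has a label $\pm1$ and is marked \emph{open} or \emph{closed}, and every edge has a closed endpoint. We write $|F|$ for its number of vertices. The distribution $\Pl(F)$ of a graph and a labeling is defined as follows.
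\begin{enumerate}
\item Draw a uniform balanced $\sigma$ and a uniform label-preserving injection $\iota$ of $F$ into $[n]$.
\item Include the edges of $\iota(F)$, and no other edge at the image of a closed vertex.
\item Sample every pair that avoids the images of closed vertices independently, with probability $p$ or $q$ as in the block model.
\end{enumerate}
Thus $\Pl(\emptyset)=\SSBM(n,p,q)$. If no such injection exists, we set $\Pl(F)=\Pl(\emptyset)$. For a random $F$, we write $\E\Pl(F)$ for the mixture.

We grow forests by three kinds of \emph{moves}. Each move uses fresh independent Poisson variables.
\begin{enumerate}
\item[(a)] Add an isolated open vertex with a chosen label.
\item[(b)] Close a chosen open vertex. Give it $\Poi(\alpha)$ new open neighbors with its own label and $\Poi(\beta)$ with the opposite label.
\item[(c)] Add a new closed vertex with a chosen label. Give it $\Poi(\alpha)$ new open neighbors with its own label and $\Poi(\beta')$ with the opposite label. Here $\beta'\in[0,2\beta]$ is chosen so that $(\beta'-\beta)^2/\beta\le0.01\log n$.
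\end{enumerate}
A random forest is \emph{natural} if it is distributed as the result of a finite sequence of moves from the empty forest, where each move may be chosen using the past and auxiliary randomness.

\begin{lemma}\label{lem:natural}
If $F$ is natural and $\E|F|=O(n^{3/20})$, then $\E\Pl(F)$ is within $O(n^{-1/60})$ of $\SSBM(n,p,q)$.
\end{lemma}
\begin{proof}
Let $F'$ be the result of one move applied to a fixed forest $F_0$. We first bound the distance between $\Pl(F_0)$ and $\E\Pl(F')$. For move (a) it is zero.

For move (b), we claim that it is at most $2|F_0|p+np^2$. This is trivial if $|F_0|>n/2$. Otherwise, sample $\Pl(F_0)$ and expose the random edges at the image of the chosen vertex. The probability that one of them ends in $\iota(F_0)$ is at most $|F_0|p$. The numbers of neighbors outside $\iota(F_0)$ with the same and the opposite label are independent, with laws $\mathsf{Bin}(n/2-n_1,p)$ and $\mathsf{Bin}(n/2-n_2,q)$, where $n_1+n_2=|F_0|$. Recall that $\mathsf{Bin}(j,p)$ is within $jp^2$ of $\Poi(jp)$, and that $\Poi(s)$ is within $|s-s'|$ of $\Poi(s')$. So this pair of counts is within $np^2+|F_0|p$ of $\Poi(\alpha)\otimes\Poi(\beta)$. Given the counts, the neighbors are uniformly distributed, so listing them in random order extends $\iota$ to a uniform injection of $F'$. No other pair has been exposed. This proves the claim.

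For move (c), assume $|F_0|\le n^{1/6}$. Let $S'$ be the new star, and let $J=\lceil n^{2/5}\rceil$. Let $S_1,\dots,S_J$ be independent stars with the same central label and with $\beta$ in place of $\beta'$. Each $S_i$ can be added by moves (a) and (b), and the forests along the way have expected size $O(Jnp)$. Therefore, up to errors $O(J^2np^2)=O(n^{-0.19})$,
\begin{align*}
\Pl(F_0)&\approx\E\Pl(F_0\sqcup S_1\sqcup S_2\sqcup\dots\sqcup S_J),\\
\E\Pl(F_0\sqcup S')&\approx\E\Pl(F_0\sqcup S'\sqcup S_2\sqcup\dots\sqcup S_J).
\end{align*}
The order of the stars is irrelevant, so we may put $S'$ at a uniformly random position in the second list. The likelihood ratio of the second list to the first is then $J^{-1}\sum_i\Lambda(S_i)$, where $\Lambda$ is the likelihood ratio of $\Poi(\beta')$ to $\Poi(\beta)$. Its mean is $1$ and its variance is
\[
\frac{e^{(\beta'-\beta)^2/\beta}-1}{J}\le n^{-0.39}.
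\]
So the two right-hand sides are within $n^{-0.19}$ of each other.

Thus every move from a forest with at most $n^{1/6}$ vertices costs $O(n^{-0.19})$. Stop the process as soon as its size exceeds $n^{1/6}$. By Markov's inequality, this happens with probability $O(n^{-1/60})$. Every move adds or closes a vertex, so the stopped process makes at most $2n^{1/6}+1$ moves. Conditioning on the past at each move and summing, the total cost is $O(n^{1/6-0.19})=O(n^{-1/60})$.
\end{proof}

Next we let the labels depend on $x$. A \emph{template} $\cT$ is a rooted forest whose vertices $t$ are marked open or closed and carry Boolean functions $g_t$ on $X$, subject to two conditions:
\begin{itemize}
\item Open vertices have no children, and their functions depend on at most $\ell=O(1)$ coordinates.
\item The closed vertices are balanced: $\sum_{t\text{ closed}}g_t(x)=0$ for every $x$.
\end{itemize}
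Evaluating the functions at $x$ gives a labeled forest $\cT(x)$.

\begin{lemma}\label{lem:template}
Let $\cT$ be a random template with $2N$ designated closed vertices carrying $\pm\phi_1,\dots,\pm\phi_N$. Suppose that with high probability every vertex has fewer than $\Delta$ children. Suppose also that for each $x$ there is a natural forest $F_x$, coupled with $\cT$, such that:
\begin{itemize}
\item $\E|F_x|=O(n^{3/20})$, uniformly in $x$.
\item $F_x$ is obtained from $\cT(x)$ by erasing some edges between vertices with equal labels, and by attaching to closed vertices some \emph{extra} open leaves with the opposite label.
\end{itemize}
Then a monotone adversary that changes at most $n^{1/6}$ edges plants $\phi_1,\dots,\phi_N$. If there are never extra leaves, this adversary is insertion-only.
\end{lemma}
\begin{proof}
\smallpar{The family.} Sample $\cT$. In the event that $|\cT|>n^{1/6}$, which has probability $o(1)$, let all $(G_x,\sigma_x)$ equal one sample of the block model and choose $v_i,w_i$ arbitrarily. Otherwise, proceed as follows.
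\begin{enumerate}
\item Place the closed vertices in $[n]$ by a uniform injection. Let $v_i,w_i$ be the images of the designated vertices.
\item On the remaining vertices, draw a uniform balanced labeling and a block model graph with probabilities $p,q$.
\item For each open $t$, choose two of the remaining vertices, $t^+$ and $t^-$, with labels $+1$ and $-1$. These choices are uniform subject to being all distinct.
\end{enumerate}
Given $x$, label each closed $t$ by $g_t(x)$, place each open $t$ at $t^+$ or $t^-$ according to $g_t(x)$, and add the edges of $\cT$. This defines $G_x$, $\sigma_x$ and an injection $\iota_x$ of $\cT(x)$.

The labeling $\sigma_x$ is balanced because the closed vertices are. The law of $(\sigma_x,\iota_x)$ is invariant under permutations of $[n]$, and these act transitively on pairs consisting of a balanced labeling and a label-preserving injection. So the pair is uniform. Given $\cT$, the law of $(G_x,\sigma_x)$ is therefore $\Pl(\cT(x))$.

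The only pairs that depend on $x$ are those joining the parent of an open vertex $t$ to $t^+$ or $t^-$. Exactly one of these two edges is present, as determined by $g_t(x)$. By the Chernoff bound, with high probability all degrees in the graph of step 2 are less than $\Delta$. Each of its vertices gains at most one edge. Hence (P2) holds.

\smallpar{The adversary.} Draw $x$ uniformly, and draw $F_x$ given $\cT$. If $|F_x|>n^{1/6}$, set $G_0=G_x$. Otherwise, extend $\iota_x$ uniformly to the extra leaves, preserving labels. Obtain $G_0$ from $G_x$ by removing the erased edges and adding the edges to the extra leaves. In this case, given $x$, $\cT$ and $F_x$, the pair $(G_0,\sigma_x)$ has law $\Pl(F_x)$.

By Lemma~\ref{lem:natural}, the law of $(G_0,\sigma_x)$ is within $o(1)$ of $\SSBM(n,p,q)$. Moreover, $G_x$ always arises from $G_0$ by at most $n^{1/6}$ monotone changes, and the only deletions are the edges to extra leaves.

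Define the adversary to sample from the conditional law of $G_x$ given $(G_0,\sigma_x)$, and to do nothing on inputs that have probability zero in this experiment. Applying the same randomized map to two inputs cannot increase their distance. This gives (P1).
\end{proof}

\subsection{Computing by near-unanimous votes}

Fix an integer $m\ge3$. A Boolean function $g$ is the \emph{consensus} of $h_1,\dots,h_m$ if, at every input, at most one $h_i$ differs from $g$. Let $\cC_0$ be the class of functions on $X$ that depend on at most $2m$ coordinates. Let $\cC_{j+1}$ consist of all consensuses of functions in $\cC_j$. These classes are increasing and closed under negation.

\begin{lemma}\label{lem:consensus}
Let $K=2^{4m+1}$. Every function computed by a circuit of depth $j$ with arbitrary two-input gates lies in $\cC_{Kj}$.
\end{lemma}
\begin{proof}
Let $s>2m$. We first show that every function of $s$ bits is obtained from functions of $s-1$ of those bits by at most $2^s$ rounds of consensus. Identify the function with the set $S\subseteq\{\pm1\}^s$ on which it equals $-1$. We prove by induction on $|S|$ that $\max\{|S|,1\}$ rounds suffice.

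Suppose that $|S|<m$. There is a set $I$ of fewer than $m$ coordinates on which the points of $S$ have distinct restrictions. Indeed, as long as two restrictions coincide, adding a coordinate that separates them increases the number of distinct restrictions. Choose $m$ coordinates $i\notin I$. For each of them let $S_i=S\cup S^{\oplus i}$, where $\oplus i$ flips coordinate $i$. Membership in $S_i$ does not depend on coordinate $i$. A point of $S$ lies in every $S_i$. If a point $y\notin S$ were in both $S_i$ and $S_l$ with $i\ne l$, then $y^{\oplus i}$ and $y^{\oplus l}$ would be distinct points of $S$ that agree on $I$. This is impossible, so $S$ is the consensus of the $S_i$.

Suppose that $|S|\ge m$. Pick distinct $y_1,\dots,y_m\in S$. Then $S$ is the consensus of the smaller sets $S\setminus\{y_i\}$. This completes the induction.

Applying this for $s=4m,4m-1,\dots,2m+1$, we see that every function of $4m$ bits is obtained from functions of $2m$ of them in at most $K$ rounds. Consensus is a pointwise relation, so this remains true when arbitrary Boolean functions are substituted for the bits.

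Finally, we claim that every function of at most $2m$ gates of depth at most $j$ lies in $\cC_{Kj}$. For $j=0$ the gates are input bits, and this is the definition of $\cC_0$. For $j\ge1$, such a function is a function of at most $4m$ gates of depth at most $j-1$. So it is obtained in $K$ rounds from functions of $2m$ of those gates, and these lie in $\cC_{K(j-1)}$ by induction.
\end{proof}

\subsection{The insertion-only adversary}

\begin{lemma}\label{lem:insert}
Fix $a>b>0$, and let $p=a\log n/n$ and $q=b\log n/n$. There is a constant $K$ with the following property. If $\phi_1,\dots,\phi_N$ are computed by circuits of depth at most $R/K$ with two-input gates, then an insertion-only adversary that adds at most $n^{1/6}$ edges plants them.
\end{lemma}
\begin{proof}
Choose a constant $m\ge3$ so large that $\nu=\alpha/(m-1)$ satisfies
\begin{equation}\label{eq:m}
\nu\le\beta\qquad\text{and}\qquad\frac{\nu^2}{\beta}=\frac{a^2\log n}{2b(m-1)^2}\le0.01\log n .
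\end{equation}
With $K$ from Lemma~\ref{lem:consensus}, all $\phi_i$ lie in $\cC_R$. For each $j\ge1$ and $g\in\cC_j$, fix functions $h_1,\dots,h_m\in\cC_{j-1}$ with consensus $g$. Let $e_{g,j}(x)\in\{0,1\}$ be the number of them that differ from $g$ at $x$.

\smallpar{The template.} There are vertices of two kinds: \emph{gates} $(g,j)$, and \emph{relays} $(g,j,e)$ with $j\ge1$ and $e\in\{0,1\}$. Both carry the function $g\in\cC_j$. Gates with $j=0$ are open, and all other vertices are closed. We call the gates $(+1,0)$ and $(-1,0)$ \emph{constant leaves}. Start with the roots $(\phi_i,R)$ and generate children independently by the following rules.
\begin{itemize}
\item A gate $(g,j)$ with $j\ge1$ receives $\Poi(\alpha)$ relays $(g,j,0)$, $\Poi(\alpha)$ relays $(g,j,1)$, and $\Poi(\beta)$ constant leaves of each sign.
\item A relay $(g,j,e)$ receives $\Poi(\nu)$ gates $(h_i,j-1)$ for each $i\in[m]$, and $\Poi(\beta-e\nu)$ constant leaves of each sign.
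\end{itemize}
Whenever a closed vertex is created as an initial root or as a child, we also create its \emph{twin}. This is a new root of the same type, with $-g$ in place of $g$. A twin receives children independently by the same rules, and its closed children get twins in turn. The closed vertices thus come in pairs with opposite functions, so we have a template with $\ell=2m$. The designated vertices are the initial roots and their twins.

Each closed vertex has a Poisson number of children with mean at most $2\alpha+2\beta\le2np$. Twins at most double each generation, and there are at most $2R$ generations after the first. By \eqref{eq:NR},
\begin{equation}\label{eq:size}
\E|\cT|\le2N\sum_{i=0}^{2R}(4np)^i\le4Nn^{1/20}=O(n^{3/20}).
\end{equation}
A given vertex has at least $\Delta$ children with probability at most $2^{-\Delta}$. So with high probability no vertex does.

\smallpar{The forest $F_x$.} Fix $x$. Call a relay $(g,j,e)$ \emph{faithful} if $e=e_{g,j}(x)$. We keep the following edges from a vertex to its children, and erase the rest.
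\begin{itemize}
\item At a gate $(g,j)$, keep the edges to the faithful relays and to the constant leaves with label $-g(x)$. These are $\Poi(\alpha)$ children with the same label and $\Poi(\beta)$ with the opposite label.
\item At a relay $(g,j,e)$, keep the edges to the gates $(h_i,j-1)$ generated for the first $m-1$ indices $i$ with $h_i(x)=g(x)$. Also keep the edges to all children with label $-g(x)$. These are $\Poi(\alpha)$ children with the same label and $\Poi(\beta')$ with the opposite label, where
\[
\beta'=\beta+(e_{g,j}(x)-e)\,\nu .
\]
\end{itemize}
In each case the two counts are independent. Every erased edge joins vertices with equal labels. A faithful relay has $\beta'=\beta$. An unfaithful relay has $\beta'=\beta\pm\nu$, and it never has a kept edge to a parent.

To see that $F_x$ is natural, generate it together with $\cT$, one generation at a time. A gate or faithful relay first enters $F_x$ as an open vertex, either as a kept child or by move (a). If it is closed in $\cT$, we later close it by move (b), which creates its kept children. An unfaithful relay enters together with its kept children by move (c), which \eqref{eq:m} permits. After a move (b) or (c), auxiliary randomness assigns types to the kept children by Poisson splitting. It also generates the children whose edges are erased, whose numbers are independent of the kept ones. This reproduces the joint law of $\cT$ and $F_x$.

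Since $|F_x|=|\cT|$, Lemma~\ref{lem:template} applies, with no extra leaves.
\end{proof}

\subsection{Proofs of main results}

\subsubsection{The critical regime (Proofs of Theorems~\ref{thm:spectral} and~\ref{thm:poly})}\label{sec:main12}

Let $K$ be as in Lemma~\ref{lem:insert}, and put $k=2^{\lfloor R/K\rfloor}$. The parity of $k$ bits has a circuit of depth $\lfloor R/K\rfloor$. So an insertion-only adversary plants the parities of $N$ disjoint blocks of $k$ bits. Its output lies in $\cG_\Delta$ with high probability, by (P1) and (P2).

Since $R=(1+o(1))\log n/(40\log\log n)$, for a sufficiently small constant $c>0$ the value $D=\lceil n^{c/\log\log n}\rceil$ satisfies $\log n\le D\le\min\{k^{1/15},n^{1/20}\}$. Lemma~\ref{lem:failure} gives both theorems. \qed

\subsubsection{A matching upper bound (Proof of Theorem~\ref{thm:upper})}\label{sec:main3}

Put $d=\alpha+\beta$, $\lambda=2\beta$ and $\gamma=\alpha-\beta=d-\lambda$. The ratios of these three numbers depend only on $\rho$. Let $A_0$ be the adjacency matrix of $G_0$, and write
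\[
A_0=\bar A+E,\qquad \bar A=\frac dn\one\one^\top+\frac\gamma n\sigma\sigma^\top .
\]
The entries of $\bar A$ lie in $[0,2d/n]$, and its rows sum to $d$. Let $d_0[v]$ and $d_{\rm out}[v]$ be the degree and the crossing degree of $v$ in $G_0$.

We will choose a small $\delta=\delta(\rho)>0$ with $\delta d\le\min\{\gamma,\lambda\}/4$. If $a_0$ is large in terms of $\delta$, then with high probability
\begin{equation}\label{eq:good}
|d_0[v]-d|\le\delta d\ \text{ and }\ |2d_{\rm out}[v]-\lambda|\le\delta d\ \text{ for all }v,\qquad\|E\|\le C_0\sqrt d,
\end{equation}
where $C_0$ is an absolute constant. The first two bounds are Chernoff bounds. The third follows from \cite[Theorem 5.2]{LR15}: if edges are independent with probabilities at most $p$, and $np\ge\log n$, then $\|A_0-\E A_0\|=O(\sqrt{np})$ with probability at least $1-1/n$.

The rest of the proof is deterministic. Assume \eqref{eq:good}, let $G$ be any graph as in the theorem, and let $L$ be its unnormalized Laplacian. Write $L=Q-A_0$, where $Q$ is the Laplacian of the inserted edges plus $\operatorname{diag}(d_0)$. As observed in \cite{BJK24}, internal edges do not affect $L\sigma$. Indeed, $(L\sigma)[v]=2d_{\rm out}[v]\sigma[v]$, so
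\begin{equation}\label{eq:Lsigma}
\|L\sigma-\lambda\sigma\|_\infty\le\delta d .
\end{equation}
Let $J=\lceil2\log n/\log d\rceil$ and $U=(6d/\gamma)^{J+1}=n^{O(1/\log\log n)}$.

\begin{lemma}\label{lem:spectrum}
We have $|\lambda_2(L)-\lambda|\le\delta d$ and $\lambda_3(L)\ge\lambda+\gamma/2$. There is a unit eigenvector $u$ for $\lambda_2(L)$ with $\|u-\sigma/\sqrt n\|_2\le3\delta d/\gamma$ and $\|u\|_\infty\le U/\sqrt n$.
\end{lemma}
\begin{proof}
Since $Q\succeq(1-\delta)dI$ and $\bar A$ has rank two, $\lambda_3(L)\ge(1-\delta)d-C_0\sqrt d\ge\lambda+\gamma/2$. By \eqref{eq:Lsigma}, some eigenvalue is within $\delta d$ of $\lambda$, and it must be $\lambda_2(L)$. Also by \eqref{eq:Lsigma}, the projection of $\sigma/\sqrt n$ onto the eigenvectors of index at least $3$ has norm at most $2\delta d/\gamma$. As $\sigma\perp\one$, this gives the $\ell_2$ bound for a suitable sign of $u$.

The matrix $Q-\lambda_2(L)I$ is symmetric and diagonally dominant with margin at least $\gamma/2$. So its inverse $H$ has norm at most $2/\gamma$ on both $\ell_2$ and $\ell_\infty$. The eigenvector equation reads $u=H\bar Au+HEu$. Iterating it gives
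\[
u=\sum_{j<J}(HE)^jH\bar Au+(HE)^Ju .
\]
Here $\|H\bar Au\|_\infty\le4d/(\gamma\sqrt n)$, $\|HE\|_{\infty\to\infty}\le6d/\gamma$ and $\|HE\|\le d^{-1/4}$. The last term has $\ell_2$ norm at most $d^{-J/4}\le n^{-1/2}$. Summing the geometric series gives the $\ell_\infty$ bound.
\end{proof}

Define the lazy walk matrix $W=I-L/(2\Gamma)$, and put
\[
\mu=1-\lambda/(2\Gamma),\qquad s=\lceil20\Gamma/\gamma\rceil,\qquad S=\mu^{-s}W^s .
\]

\begin{lemma}\label{lem:smooth}
There is a constant $K\ge1$, depending on $\rho$ but not on $\delta$, such that $\|S\|_{\infty\to\infty}\le K$ and $\|S\sigma-\sigma\|_\infty\le K\delta$. Moreover, for every vector $y$ we can write $Sy=z'+z$ with
\[
\|z'\|_\infty\le e^{-5}\|y\|_\infty+K\|y\|_1/n,\qquad\|z\|_2\le Kd^{-1/2}\|y\|_2 .
\]
\end{lemma}
\begin{proof}
Let $W_0=I-Q/(2\Gamma)$. Both $W$ and $W_0$ are symmetric and entrywise nonnegative. The rows of $W$ sum to $1$, and those of $W_0$ sum to at most $1-(1-\delta)d/(2\Gamma)$. So both matrices are contractions on $\ell_1$, $\ell_2$ and $\ell_\infty$.

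We have $10/\gamma\le s/(2\Gamma)\le11/\gamma$, and hence $\mu^{-s}\le K_0:=e^{22\lambda/\gamma}$. This bounds $\|S\|_{\infty\to\infty}$. Next,
\[
S\sigma-\sigma=\sum_{j<s}\mu^{-j-1}W^j(W\sigma-\mu\sigma),
\]
which has $\ell_\infty$ norm at most $11K_0\delta d/\gamma$ by \eqref{eq:Lsigma}.

Finally, telescoping $W^s-W_0^s$ gives
\[
S=\mu^{-s}W_0^s+\frac{\mu^{-s}}{2\Gamma}\sum_{j<s}W^j\bar AW_0^{s-1-j}+\frac{\mu^{-s}}{2\Gamma}\sum_{j<s}W^jEW_0^{s-1-j}.
\]
Since $(1-\delta)d-\lambda\ge\gamma/2$, the first term has $\ell_\infty\to\ell_\infty$ norm at most $(1-\gamma/(4\Gamma))^s\le e^{-5}$. The second has $\ell_1\to\ell_\infty$ norm at most $22K_0d/(\gamma n)$. The third has operator norm at most $11K_0C_0\sqrt d/\gamma$. Let $z'$ come from the first two terms and $z$ from the third.
\end{proof}

Now fix $\delta$ so that also $K\delta\le1/10$ and $144(\delta d/\gamma)^2\le1/(40K)$. Let $\varepsilon=1/(10K)$.

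For odd $h$ and $t\in[-1,1]$, let $\Maj_h(t)$ be the expected majority of $h$ independent signs with mean $t$. This is an odd polynomial of degree at most $h$, and it is bounded by $1$ on $[-1,1]$. By Hoeffding's inequality, $|\Maj_h(t)-\sgn t|\le2e^{-ht^2/2}$ on that interval.

\smallpar{One round.} Choose a constant odd $h$ with $2e^{-h/(8K^2)}\le\varepsilon$, and let $\Psi(y)=\Maj_h(Sy/K)$, applied entrywise. The map $\Psi$ is odd and sends $[-1,1]^n$ into itself. Call a coordinate $v$ of $y$ \emph{bad} if $|y[v]-\sigma[v]|>\varepsilon$.

Suppose that $y\in[-1,1]^n$ has $B\le n/(40K)$ bad coordinates. Write $y=\sigma+y'+y''$, where $\|y'\|_\infty\le\varepsilon$, $\|y''\|_\infty\le2$, and $y''$ is supported on the bad coordinates. By Lemma~\ref{lem:smooth}, there is a vector $z$ with $\|z\|_2^2\le4K^2B/d$ and
\[
\|Sy-\sigma-z\|_\infty\le\tfrac1{10}+\tfrac1{10}+2e^{-5}+\tfrac1{20}\le\tfrac3{10}.
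\]
So a coordinate $v$ of $\Psi(y)$ can be bad only if $|z[v]|>1/5$. The number of such coordinates is at most $100K^2B/d\le B/\sqrt d$. It follows that $\Psi^J(y)$ has no bad coordinate.

\smallpar{Initialization.} Define the matrix polynomial
\[
\Pi=\frac12I+\frac12\Maj_{h_1}\!\Big(\frac{(\lambda+3\gamma/8)I-L}{2\Gamma}\Big)-\frac1n\one\one^\top .
\]
By Lemma~\ref{lem:spectrum}, the argument of $\Maj_{h_1}$ has two eigenvalues in $[\gamma/(16\Gamma),1]$ and all others in $[-1,-\gamma/(16\Gamma)]$. Hence $\|\Pi-uu^\top\|\le n^{-2}$ for a suitable odd $h_1=O(\Gamma^2\log n)$. In particular, $|n\Pi[w,v]|\le2U^2$ for all $w$ and $v$.

Call $v$ \emph{typical} if $|\sqrt n\,u[v]-\sigma[v]|\le1/4$. By Lemma~\ref{lem:spectrum} and the choice of $\delta$, at most $n/(40K)$ vertices are not typical. If $w$ and $v$ are both typical, then $\sigma[w]\sigma[v]\,n\Pi[w,v]\ge1/2$. For each vertex $w$, define $y_w\in[-1,1]^n$ by
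\[
y_w[v]=\Maj_{h_2}\big(n\Pi[w,v]/(2U^2)\big),
\]
where $h_2=O(U^4)$ is odd and satisfies $2e^{-h_2/(32U^4)}\le\varepsilon$. For typical $w$, the vector $\sigma[w]y_w$ has at most $n/(40K)$ bad coordinates. Therefore $\Psi^J(y_w)$ is within $\varepsilon$ of $\sigma[w]\sigma$ in every coordinate.

\smallpar{The output.} Let
\[
f[v]=\sum_w\Psi^J(y_w)[1]\cdot\Psi^J(y_w)[v].
\]
Then $\sigma[1]\sigma[v]f[v]\ge\frac{39}{40}(0.9)^2n-\frac1{40}n>0$ for every $v$, so $\sgn f=\sigma[1]\sigma$.

The entries of $f$ are polynomials in $A$ whose coefficients depend only on $n,p,q,\Gamma$. The vectors $y_w$ have degree at most $h_1h_2$, and one round takes degree $j$ to at most $h(j+s)$. So the degree of $f$ is at most $2(2h)^J(h_1h_2+s)=\Gamma^2n^{O(1/\log\log n)}$. \qed

\subsubsection{Crossing edge deletions (Proof of Theorem~\ref{thm:delete})}\label{sec:main4}

Let $\theta=(p-q)/(p+q)$. Let $\mathcal V_0$ consist of the two constants and the functions $\pm x_i$. Let $\mathcal V_{j+1}$ consist of the Boolean functions $g$ for which some probability distribution $\pi$ on $\mathcal V_j$ satisfies
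\begin{equation}\label{eq:vote}
g(x)\,\E_{h\sim\pi}h(x)\ge\theta\qquad\text{for all }x.
\end{equation}
These classes are increasing and closed under negation.

\smallpar{Parity.} Let $m$ be the largest odd integer that is at most $1/(2\theta)$. Take $h_1,\dots,h_m\in\mathcal V_j$ and put $Z=\sum_ih_i$. For each $t\in\{-m+1,-m+3,\dots,m-1\}$, the function $(Z-t)/(m+|t|)$ is a convex combination of the $h_i$ and a constant sign. Its absolute value is at least $1/(2m)\ge\theta$, so $\sgn(Z-t)\in\mathcal V_{j+1}$.

The product $\prod_ih_i$ equals $1$ when $Z=m$, and it changes sign each time $Z$ passes one of these values of $t$. Since $m$ is odd,
\[
\prod_{i=1}^mh_i=\sum_{l=0}^{m-1}(-1)^l\sgn\big(Z-(m-1-2l)\big).
\]
Dividing by $m$ shows that the product lies in $\mathcal V_{j+2}$. By induction, parities of $k=m^R$ bits lie in $\mathcal V_{2R}$.

\smallpar{The template.} Vertices have types $(g,j)$ with $g\in\mathcal V_j$, and they are open exactly when $j=0$. Start with roots $(\chi_i,2R)$, for the parities $\chi_i$ of $N$ disjoint blocks of $k$ bits. For each type $(g,j)$ with $j\ge1$, fix a distribution $\pi$ on $\mathcal V_{j-1}$ satisfying \eqref{eq:vote}. A vertex of this type receives $\Poi((\alpha+\beta)\pi(h))$ children of type $(h,j-1)$, independently for each $h$. Add twins as in the proof of Lemma~\ref{lem:insert}.

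Fix $x$. Since $\theta=(\alpha-\beta)/(\alpha+\beta)$, inequality \eqref{eq:vote} shows that a closed vertex has $\Poi(\alpha')$ children with its own label and, independently, $\Poi(\beta')$ with the opposite label, for some $\alpha'\ge\alpha$ and $\beta'\le\beta$. To form $F_x$, keep each edge of the first kind independently with probability $\alpha/\alpha'$. Keep all edges of the second kind, and attach $\Poi(\beta-\beta')$ extra leaves.

Every closed vertex now has the offspring law of move (b). So $F_x$ is generated by moves (a) and (b), and it is natural. Counting extra leaves, a closed vertex has at most $2np$ children in expectation. Hence \eqref{eq:size} holds for $F_x$, and the bound on the number of children holds as before. By Lemma~\ref{lem:template}, a monotone adversary plants $\chi_1,\dots,\chi_N$.

\smallpar{Parameters.} Since $np\le n^{1/200}$, we have $R\ge4$, and hence $R\ge\log n/(50\log(4np))$. Also $m\ge(np)^\eta/3$. Therefore $k\ge n^{(1-o(1))\eta/50}$, and $D=\lceil n^{\eta/1000}\rceil$ satisfies $\log n\le D\le\min\{k^{1/15},n^{1/20}\}$. Lemma~\ref{lem:failure} completes the proof. \qed

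\end{document}
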